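# Optimality of geometric designs for inverse polynomial and other nonlinear models with unknown scale

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dose response experiments are commonly run at equally replicated doses in geometric progression. This paper derives that rule from an optimality principle. We consider nonlinear models whose scale parameter has a log-uniform prior, and compare all designs with at most $N$ doses, leaving doses and weights free. Under a convexity condition, and if the doses are sufficiently dense, the geometric design has efficiency $1-O(1/N)$ as the design space grows. Moreover, to any prescribed accuracy, every optimal design is geometric and equally weighted except at a bounded number of points. The result applies to inverse polynomials of every degree $n\ge2$, to the logistic model and to Fisher's dilution assay. For the inverse quadratic model it covers the $D$-, $c$- and $E$-criteria. The convexity condition cannot be dropped: for locating the peak of an inverse quadratic curve, all ratios close to one are optimal if and only if the denominator does not have two distinct real roots.

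## 1. Introduction

The inverse polynomial model of Nelder (1966) relates a response $Y$ to a dose $u>0$ by

$$
E(Y|u)=\frac{u}{\theta_0+\theta_1u+\dots+\theta_nu^n}. \tag{1.1}
$$

For $n=2$ the curve rises to a peak at $\sqrt{\theta_0/\theta_2}$ and then returns to zero, which makes it useful for fertilizer and lactation data. Dose response curves are very often measured at doses in geometric progression, with the same number of observations at each dose. This practice is at least as old as the dilution series analyzed by Fisher (1922).

Design theory has so far given it only limited support. Cobby, Chapman and Pike (1986) and Haines (1992) found that the local $D$-optimal design for $n=2$ consists of three points in geometric progression. Dette and Kiss (2009) completed the argument and obtained the same structure for the $D_1$-, $E$- and extrapolation criteria. They later traced it to a reflection symmetry of the model [see Dette and Kiss (2012)]. Such a symmetry forces three points into a geometric progression, but not more than three. Furthermore, a local design presupposes that the position of the peak is known, whereas long geometric series are used because it is not.

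For unknown parameters, Bayesian optimal designs are usually found numerically [see Chaloner and Larntz (1989)]. Their number of support points grows without bound as the prior spreads out [see Braess and Dette (2007)]. Many authors therefore prescribe an equally weighted arithmetic or geometric progression and optimize within that class [see Sitter (1992), Mehrabi and Matthews (1998) or López-Fidalgo and Wong (2002)]. We know of no result which derives this form of design in a model with several parameters.

The closest mathematical results concern scalar kernels. The rectangle rule is the best quadrature formula on periodic Sobolev classes and on classes generated by variation diminishing kernels [see Motornyi (1973) and Nguyen Thi Thieu Hoa (1986)]. Among equally weighted points, equal spacing minimizes completely monotone pair energies [see Cohn and Kumar (2007)]. It also maximizes the minimum of a periodic sum of Gaussians, if the period is fixed and the number of points is large [see Faulhuber and Steinerberger (2023)]. A design criterion is a nonlinear function of a matrix-valued convolution, and these results do not apply to it. In fact, we shall see that the geometric design is not always optimal.

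The present paper gives a condition under which it is. Section 2 introduces the design problem and a function $W$, computed from the Fourier transform of the Fisher information. Section 3 contains the main results. Convexity of $W$ implies that a sufficiently dense geometric design is exactly optimal among periodic designs, whatever the period. On a bounded design space it is optimal up to boundary effects, and every optimal design must be close to it. We also show that a failure of convexity destroys optimality. Section 4 treats inverse polynomials, and Section 5 gives further examples and describes what remains open.

## 2. Preliminaries

Let $n\ge2$, and let the denominator in (1.1) have degree $n$ and be positive on $[0,\infty)$. Write it as $\alpha\,p(u/\lambda)$, where the first and last coefficients of $p$ equal one. We call $\lambda$ the scale and the vector $\gamma$ of the remaining coefficients of $p$ the shape. For $n=2$,

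$$
p(u)=1+\gamma u+u^2,\qquad \lambda=\sqrt{\theta_0/\theta_2},\qquad \gamma=\theta_1/\sqrt{\theta_0\theta_2}>-2 .
$$

For independent normal errors with constant variance, the Fisher information at $u$ is $I(\log u-\log\lambda)$, where

$$
I(x)=f(e^x)f^T(e^x),\qquad f(u)=\frac{u}{p(u)^2}(1,u,\dots,u^n)^T . \tag{2.1}
$$

Here the parameters have been multiplied by powers of $\alpha$ and $\lambda$ to make them dimensionless. For the $D$- and $D_1$-criteria, and for estimating $\lambda$, this only adds a constant to the criterion (2.2) below. Other criteria refer to the dimensionless parameters.

Until Section 4 we do not use the special form (2.1). We allow any nonnegative definite matrix $I(x)$ which is continuous in $x$ and a shape parameter $\gamma$, satisfies $|I(x)|\le Ce^{-c|x|}$, and has positive definite integrals over $(-\infty,0)$ and $(0,\infty)$. The shape has a prior with compact support, possibly a single point, and $\mathbb E$ denotes expectation under this prior. Dependence on $\gamma$ is suppressed, and all bounds are uniform in $\gamma$.

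The design space is $\mathcal U=[s,t]$, and $\lambda$ is log-uniform on $\mathcal U$, independently of $\gamma$. We take $s=1$ without loss of generality and put $L=\log t$. A design $\xi$ has weights $w_j$ at points $u_1<u_2<\cdots$ of $\mathcal U$. With $x_j=\log u_j$ and $v=\log\lambda$, its information matrix is $M(\xi,v)=\sum_jw_jI(x_j-v)$.

Let $\phi$ be an information function, so that $\phi$ is concave, isotonic and positively homogeneous [see Pukelsheim (1993)], and put $\Phi=\log\phi$. For $m\times m$ matrices, the choices $(\det M)^{1/m}$, $(c^TM^-c)^{-1}$ and $\lambda_{\min}(M)$ give the $D$-, $c$- and $E$-criteria. We maximize the Bayesian criterion

$$
\Psi(\xi)=\mathbb E\,\frac1L\int_0^L\Phi\big(LM(\xi,v)\big)\,dv \tag{2.2}
$$

over the set $\Xi_N$ of designs with at most $N$ support points. The factor $L$ inside $\Phi$ only adds a constant. The efficiency of a design is $\operatorname{eff}(\xi)=\exp(\Psi(\xi)-\sup_{\Xi_N}\Psi)$.

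The *geometric design* $\xi_\rho$ has weights $1/N$ at the points $\rho^{j-1/2}$, $j=1,\dots,N$. Its ratio and its *frequency* are

$$
\rho=e^{L/N},\qquad \omega=2\pi N/L=2\pi/\log\rho .
$$

Define

$$
F(k)=\int_{-\infty}^\infty I(x)e^{ikx}dx,\qquad M_0=F(0).
$$

We assume that $\phi$ is smooth near the matrices $M_0$ and put

$$
\ell(\Delta)=\Phi(M_0)+\Phi'(M_0)\Delta-\Phi(M_0+\Delta)=Q(\Delta)+O(|\Delta|^3).
$$

The function $\ell$ is convex, and $Q$ is a nonnegative quadratic form. We extend $Q$ to a Hermitian form $Q(\cdot,\cdot)$ on complex symmetric matrices and set

$$
W(k)=\mathbb E\,Q(F(k)).
$$

Our assumption on the model is that there is a $\beta>0$ such that, for all $k\ge0$,

$$
|F(k)|+|F'(k)|+|F''(k)|\le C_ae^{-ak}\quad\text{for every }a<\beta, \tag{2.3}
$$

$$
W(k)\ge c_ae^{-2ak}\quad\text{for every }a>\beta, \tag{2.4}
$$

with positive constants $C_a,c_a$. Put $W_1(k)=W(k)-e^{-2.01\beta k}$. We call a frequency $\omega$ *regular* if

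$$
W_1(k)\ge W_1(\omega)+W_1'(\omega)(k-\omega)\qquad\text{for all }k\ge\omega/2 . \tag{2.5}
$$

Thus $W$ has to lie above its tangent, with a small margin. Regular frequencies always exist.

**Lemma 2.1.** *Assume (2.3) and (2.4).*

*(a) As $\Omega\to\infty$, there are regular frequencies $\omega=\omega(\Omega)$ with $\omega/\Omega\to1$.*

*(b) If $W''(k)\ge e^{-(2\beta+o(1))k}$ as $k\to\infty$, all sufficiently large frequencies are regular.*

**Proof:** We have $W_1(k)=e^{-(2\beta+o(1))k}$, and in particular $W_1>0$ on some interval $[k_0,\infty)$. Let $\omega$ minimize $W_1(k)+e^{-2\beta\Omega}k$ on this interval, and fix $\varepsilon\in(0,1)$. For large $\Omega$, comparison with $k=(1+\varepsilon)\Omega$ gives $\omega\le(1+\varepsilon)\Omega+1$ and $W_1(\omega)\le3\Omega e^{-2\beta\Omega}$. The second inequality forces $\omega\ge(1-\varepsilon)\Omega$. Hence the minimum is interior and (2.5) holds. In case (b), $W_1$ is eventually convex. $\Box$

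## 3. Bayesian optimality of geometric designs

We assume (2.3) and (2.4) throughout this section, and begin with the problem without boundary. Let $M^\circ$ and $\Psi^\circ$ be obtained from $M$ and $\Psi$ by replacing $I(x)$ with $\sum_{j\in\mathbb Z}I(x+jL)$. This amounts to repeating the design periodically on the logarithmic scale.

For $L$-periodic functions, $\langle\cdot\rangle$ denotes the mean, and $\|\cdot\|_1$, $\|\cdot\|$, $\|\cdot\|_\infty$ denote the $L^1$-, $L^2$- and supremum norms for $dv/L$. Sums over $k$ run through $(2\pi/L)\mathbb Z$. We write $D=-i\,d/dv$, so that $T(D)$ multiplies the Fourier coefficient at $k$ by $T(k)$.

If $T$ belongs to the Sobolev space $H^1(\mathbb R)$, it is the Fourier transform of an integrable function. Hence $T(D)$ is bounded on $L^1$ and $L^\infty$, with norm at most $C\|T\|_{H^1}$ for every $L$.

With $\hat\xi(k)=\sum_jw_je^{-ikx_j}$ we have

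$$
\Delta(v):=LM^\circ(\xi,v)-M_0=\sum_{k\ne0}F(k)\hat\xi(k)e^{ikv},\qquad 
\Psi^\circ(\xi)=\mathbb E\,\Phi(M_0)-\mathbb E\langle\ell(\Delta)\rangle . \tag{3.1}
$$

For the geometric design, $\Delta(v)=\Delta_\omega(\omega(v-x_1))$, where

$$
\Delta_\omega(\varphi)=2\operatorname{Re}\sum_{n\ge1}F(n\omega)e^{in\varphi}.
$$

Now let $\xi$ have $N$ support points which are distinct modulo $L$. We use the classical correspondence between such measures and Blaschke products [see Clark (1972)]. With $\zeta=e^{2\pi iz/L}$ and $\zeta_j=e^{2\pi ix_j/L}$, put

$$
H(z)=\sum_jw_j\frac{\zeta_j+\zeta}{\zeta_j-\zeta},\qquad B=\frac{H-1}{H+1}.
$$

As a function of $\zeta$, $H$ is rational of degree $N$. It has positive real part in the unit disc, is imaginary on the circle, and equals $1$ at the origin. So $B$ is a Blaschke product of degree $N$ which vanishes at $\zeta=0$.

On the real line $B=e^{i\psi}$, where $\psi$ increases by $2\pi N$ over a period. The support points are the solutions of $B=1$. Comparing residues and expanding $H$ give

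$$
Nw_j=\frac{\omega}{\psi'(x_j)},\qquad g(B(z))=\sum_{k>0}\hat\xi(k)e^{ikz}\quad(\operatorname{Im}z>0), \tag{3.2}
$$

where $g(w)=w/(1-w)$. For all integers $m,n$,

$$
\langle B^n\bar B^m\rangle=1_{\{n=m\}},\qquad 
\langle (DB^n)\bar B^m\rangle=n\langle\psi'e^{i(n-m)\psi}\rangle=n\omega\,1_{\{n=m\}} . \tag{3.3}
$$

Consequently $\psi$ is uniformly distributed modulo $2\pi$, and the numbers $\sigma_k=|\hat B(k)|^2$ form a probability distribution on $k>0$ with mean $\omega$. We measure its spread by

$$
V=V(\xi)=\sum_k\sigma_k\,r(k-\omega)^2,\qquad r(x)=\min(|x|,|x|^{1/2}).
$$

Note that $V=0$ if and only if $\psi$ is linear, that is, if and only if $\xi$ is a translate of $\xi_\rho$ modulo $L$.

**Theorem 3.1.** *There is a constant $\omega_0$, independent of $L$ and $N$, with the following property. If $\omega=2\pi N/L\ge\omega_0$ is regular, then every design $\xi$ with $N$ distinct support points modulo $L$ satisfies*

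$$
\Psi^\circ(\xi_\rho)-\Psi^\circ(\xi)\ \ge\ e^{-3\beta\omega}\,V(\xi). \tag{3.4}
$$

*In particular, among these designs the geometric design is the unique maximizer of $\Psi^\circ$, up to translation.*

The reason is that the loss in (3.1) is approximately $2\sum_k\sigma_kW(k)$, which is at least $2W(\omega)$ because $\sigma$ has mean $\omega$. For an exact result, all errors must be bounded by quantities that vanish at the geometric design, uniformly in $L$.

**Proof:** We may assume $V>0$. Throughout, $\omega$ is large, and $c,C$ are positive constants independent of $\omega$, $L$ and $\xi$. There are four steps:

- (A) We estimate Fourier multipliers acting on powers of $B$.
- (B) We compare $\Delta$ with $\Delta_\omega(\psi)$.
- (C) We use (2.5) to control the frequencies $k\ge\omega/2$.
- (D) We use the positivity of the weights to control the frequencies $k<\omega/2$.

Put

$$
y=0.99\beta,\qquad q=e^{-y\omega},\qquad \delta=e^{-0.03\beta\omega}=q^{1/33},
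$$

$$
S^2=\sum_k\sigma_k\,r(k-\omega)^2e^{-2y\min(k,\omega)}=S_+^2+S_-^2,
$$

where $S_+^2$ contains the terms with $k\ge\omega/2$. Then

$$
q^2V\le S_+^2+qS_-^2\le S^2 . \tag{3.5}
$$

We also fix a smooth function $0\le\chi\le1$ which equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$.

**(A)** The integral $\int_0^1|e^{ixa}-1|^2a^{-2}da$ is comparable to $r(x)^2$. Since $|B|=1$ on the real line,

$$
|B^n(v+a)-e^{in\omega a}B^n(v)|\le|n|\,|B(v+a)-e^{i\omega a}B(v)|.
$$

Parseval's identity therefore gives

$$
\|r(D-n\omega)B^n\|\le C|n|\sqrt V\qquad(n\in\mathbb Z). \tag{3.6}
$$

For scalar or matrix-valued periodic functions $h$ define

$$
\|h\|_*=\|h\|+\sup_{m\in\mathbb Z}\frac{|\langle h\bar B^m\rangle|}{(1+|m|)\sqrt V}.
$$

This norm has the following properties, where $C$ depends only on the stated bounds for $T$.

1. $\|\bar h\|_*=\|h\|_*$ and $\|B^nh\|_*\le(1+|n|)\|h\|_*$.
2. If $Y$ is $2\pi$-periodic, then $|\langle Y(\psi)h\rangle|\le C\|Y\|_{C^3}\sqrt V\,\|h\|_*$.
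3. If $T$ is bounded and Lipschitz, then $\|T(D)h\|_*\le C\|h\|_*$.
4. If $T,T',T''$ are bounded on $[0,\infty)$ and $n\ge1$, then $\|(T(D)-T(n\omega))B^n\|_*\le Cn\sqrt V$.

Property 1 is immediate, and property 2 follows from the Fourier series of $Y$. For property 3, use $|T(k)-T(m\omega)|\le Cr(k-m\omega)$ and (3.6) to get

$$
\langle(T(D)h)\bar B^m\rangle=T(m\omega)\langle h\bar B^m\rangle+O(\|h\|\,|m|\sqrt V).
$$

The same inequality for $T$ bounds the $L^2$-norm in property 4.

The inner products in property 4 vanish for $m\le0$. For $m\ge1$, by (3.3) we may subtract any multiple of $k-n\omega$ from the multiplier. Choose it so that the resulting function $\tilde T$ vanishes at $n\omega$ and $m\omega$, doubly if $m=n$. Then

$$
|\tilde T(k)|\le C\,r(k-n\omega)\,r(k-m\omega)\qquad(k>0).
$$

For $m=n$ this follows from the bounds on $T'$ and $T''$. For $m\ne n$ it follows from $|\tilde T(k)|\le C\min(|k-n\omega|,|k-m\omega|)$, because the larger distance is at least $1$. The Cauchy–Schwarz inequality and (3.6) now bound the inner product by $CnmV$, which proves property 4.

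**(B)** Let $b(v)=B(v+iy)$ and $d=b-qB=(e^{-yD}-q)B$. We first show that

$$
\|d\|_*\le CS . \tag{3.7}
$$

Property 4, applied to $q^{-1}e^{-yk}\chi(k-\omega+1)$, bounds one part of $d$ by $Cq\sqrt V\le CS$. The remaining part has $L^2$-norm at most $S$, and its frequencies lie in $(0,\omega-1]$. There $r(k-m\omega)\ge1$ for all $m\ge1$, so (3.6) gives (3.7).

Next consider the Taylor remainder

$$
G=g(b)-g(qB)-g'(qB)d .
$$

Where $|d|\le1/4$ we have $|G|\le C|d|^2$. Elsewhere $\operatorname{Re}G\ge-C$, because $\operatorname{Re}g>-1/2$ in the unit disc. Thus $\operatorname{Re}G\ge-C|d|^2$ everywhere. As a function of $\zeta$, $G$ is holomorphic on the closed disc and vanishes at the origin. Hence $\langle G\rangle=0$, and the one-sided bound yields

$$
\|\operatorname{Re}G\|_1\le C\|d\|^2\le CS^2 . \tag{3.8}
$$

Put $J(k)=F(k)e^{y|k|}$. By (2.3), $J$ lies in $H^1(\mathbb R)$ and satisfies the hypotheses of properties 3 and 4. By (3.1) and (3.2), $\Delta=J(D)\,2\operatorname{Re}g(b)$. With $X=\Delta_\omega(\psi)$ we obtain $R:=\Delta-X=R_1+R_2+R_3$, where

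$$
\begin{aligned}
R_1&=2\operatorname{Re}\,(F(D)-F(\omega))B=2\operatorname{Re}\big\{J(D)d+q(J(D)-J(\omega))B\big\},\\
R_2&=2\operatorname{Re}\Big\{\sum_{n\ge2}q^n(J(D)-J(n\omega))B^n+J(D)\sum_{n\ge1}(n+1)q^nB^nd\Big\},\\
R_3&=2J(D)\operatorname{Re}G .
\end{aligned}
$$

Step (A), (3.7) and (3.8) give

$$
\|R_1\|_*\le CS,\qquad\|R_2\|_*\le CqS,\qquad\|R_3\|_1\le CS^2 . \tag{3.9}
$$

Since $\psi$ is uniformly distributed, the left side of (3.4) is exactly

$$
\mathcal E=\mathbb E\langle\ell(\Delta)-\ell(X)\rangle .
$$

The function $\ell'(\Delta_\omega(\varphi))$ is $O(q)$ in $C^3$, and it differs from $2Q(2\operatorname{Re}(F(\omega)e^{i\varphi}),\cdot)$ by $O(q^2)$ in $C^3$. Property 2, (3.5) and (3.9) therefore imply $\mathbb E\langle\ell'(X)R\rangle=\Lambda+O(qS^2)$, where

$$
\Lambda=4\operatorname{Re}\sum_k\sigma_k\,\mathbb E\,Q\big(F(k)-F(\omega),F(\omega)\big),\qquad|\Lambda|\le Cq\sqrt V\,S . \tag{3.10}
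$$

Let $Z$ be a real symmetric matrix function with $\|Z\|_\infty\le\varepsilon$, where $\varepsilon\ge q$ is small. Convexity gives

$$
\ell(\Delta)\ge\ell(X+Z)+\ell'(X+Z)(R-Z).
$$

We expand the right side about $X$ and use $\langle|Z||R|\rangle\le C\|Z\|S+C\varepsilon S^2$. The result is

$$
\mathcal E\ge\Lambda+\mathbb E\langle2Q(Z,R)-Q(Z)\rangle-CqS^2-C\varepsilon\big(\|Z\|^2+\|Z\|S+\varepsilon S^2\big), \tag{3.11}
$$

where the norms of $Z$ are maximized over $\gamma$. We shall use (3.11) with two choices of $Z$.

**(C)** First take

$$
Z=2\operatorname{Re}\big\{\chi(D-\omega/2)(F(D)-F(\omega))B\big\}.
$$

Then $\|Z\|\le CS$. The functions $\chi(k-\omega/2)F(k)$ and $1-\chi(|k|-\omega/2)$ have $H^1$-norms $O(q^{1/2})$ and $O(\omega^{1/2})$, respectively. Since $|F(\omega)|\le Cq$, it follows that $\|Z\|_\infty\le Cq^{1/2}$. So the error terms in (3.11) and the contributions of $R_2$ and $R_3$ are $O(q^{1/2}S^2)$. As $2\chi-\chi^2\ge0$,

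$$
\langle2Q(Z,R_1)-Q(Z)\rangle\ge2\sum_{k\ge\omega/2}\sigma_k\,Q(F(k)-F(\omega)).
$$

We take expectations, add $\Lambda$, and subtract $2W'(\omega)\sum_k\sigma_k(k-\omega)=0$. The terms with $k<\omega/2$ contribute $O(q^{1/2}S^2)$, because $q\le q^{1/2}e^{-yk}$ for these $k$. Therefore

$$
\mathcal E\ge2\sum_{k\ge\omega/2}\sigma_k\big[W(k)-W(\omega)-W'(\omega)(k-\omega)\big]-Cq^{1/2}S^2 .
$$

Put $a=2.01\beta>2y$ and $x=k-\omega$. By (2.5), the bracket is at least

$$
\delta q^2(e^{-ax}-1+ax)\ge c\,\delta\,r(x)^2e^{-2y\min(k,\omega)}.
$$

Hence

$$
\mathcal E\ge c\,\delta S_+^2-Cq^{1/2}S^2 . \tag{3.12}
$$

**(D)** Let $y_1=1.01\beta$, $q_1=e^{-y_1\omega}$ and $b_1(v)=B(v+iy_1)$. Define

$$
h=\frac{b_1-q_1B}{1-q_1B},\qquad\kappa(k)=\frac{e^{-y_1|k|}F(k)}{W(k)},\qquad Z=\delta^2\kappa(D)\,2\operatorname{Re}h .
$$

By (2.3) and (2.4), $\kappa$ and $\kappa'$ decay exponentially. The function $h$ is bounded by $3$ and has only positive frequencies. Its squared norm is comparable to $\sum_k\sigma_k(e^{-y_1k}-q_1)^2$. Since $\omega e^{0.02\beta\omega}\le\delta^{-1}$, we obtain

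$$
c\,\delta S_-^2\le\|h\|^2\le CS^2,\qquad\|Z\|_\infty\le C\delta^2,\qquad\|Z\|\le C\delta^2S .
$$

The definition of $\kappa$ gives $\mathbb E\,Q(F(k),\kappa(k))=e^{-y_1k}$ for $k>0$, and so

$$
\mathbb E\langle Q(Z,\Delta)\rangle=2\delta^2\operatorname{Re}\langle g(b_1)\bar h\rangle .
$$

Moreover, $\mathbb E\,Q(F(n\omega),\kappa(k))=q_1^n+O(q^nr(k-n\omega))$. With (3.6) this gives

$$
\mathbb E\langle Q(Z,X)\rangle=2\delta^2\operatorname{Re}\langle g(q_1B)\bar h\rangle+O(q\sqrt V\,S).
$$

Now $g(b_1)-g(q_1B)=h/(1-b_1)$, and $\operatorname{Re}(1-b_1)^{-1}\ge1/2$ because $|b_1|<1$. Thus

$$
\mathbb E\langle Q(Z,R)\rangle\ge\delta^2\|h\|^2-Cq\sqrt V\,S .
$$

By (3.10) and (3.11),

$$
\mathcal E\ge c\,\delta^3S_-^2-C\delta^4S^2-Cq\sqrt V\,S .
$$

Using $q\sqrt V\,S\le\delta^4S^2+\delta^{-4}q^2V$ and (3.5), we arrive at

$$
\mathcal E\ge c\,\delta^3S_-^2-C\delta^{-4}S_+^2 . \tag{3.13}
$$

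Finally, add $\delta^6$ times (3.13) to (3.12). Since $q^{1/2}=\delta^{16.5}$, we get, for large $\omega$,

$$
\mathcal E\ge c\,\delta^9S^2\ge c\,\delta^9q^2V=c\,e^{-2.25\beta\omega}V\ge e^{-3\beta\omega}V. \qquad\Box
$$

We now return to the criterion (2.2) on a bounded design space. Call an index $j$ of a design in $\Xi_N$ *$\varepsilon$-geometric* if

$$
|u_{j+1}/u_j-\rho|\le\varepsilon\qquad\text{and}\qquad|Nw_j-1|\le\varepsilon .
$$

**Theorem 3.2.** *Let $\omega=2\pi/\log\rho$ be regular and sufficiently large, and let $t/s=\rho^N$. There are constants $C$ and $C_\varepsilon$, independent of $N$, such that the following holds.*

*(a) $\operatorname{eff}(\xi_\rho)\ge1-C/N$.*

*(b) For every $\varepsilon>0$, each design $\xi\in\Xi_N$ has at least*

$$
N-C_\varepsilon\big(1+N|\log\operatorname{eff}(\xi)|\big)
$$

*$\varepsilon$-geometric indices. In particular, an optimal design has at least $N-C_\varepsilon$ of them.*

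**Proof:** Constants may now depend on $\omega$, and we may assume that $N$ is large.

**(a)** The matrix $LM(\xi_\rho,v)$ is a Riemann sum for $\int_{-v}^{L-v}I(x)dx$ with mesh $2\pi/\omega$. For large $\omega$, it and $LM^\circ(\xi_\rho,v)$ therefore stay in a compact set of positive definite matrices, on which $\Phi$ is Lipschitz. They differ by $O(e^{-c\min(v,L-v)})$, so

$$
\Psi(\xi_\rho)=\Psi^\circ(\xi_\rho)+O(1/N). \tag{3.14}
$$

Isotonicity gives $\Psi\le\Psi^\circ$. If $\xi$ has fewer than $N$ distinct points modulo $L$, add new points of total weight $a$ and multiply the old weights by $1-a$. This lowers $\Psi^\circ$ by at most $|\log(1-a)|$. Letting $a\to0$ in Theorem 3.1, we get $\Psi(\xi)\le\Psi^\circ(\xi_\rho)$ on all of $\Xi_N$. Together with (3.14) this proves (a).

**(b)** Suppose first that $\xi$ has $N$ distinct points modulo $L$, and put $\nu=1+LV$. By (3.4) and (3.14),

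$$
\nu\le C(1+N|\log\operatorname{eff}(\xi)|).
$$

It remains to show that at most $C_\varepsilon\nu$ indices fail to be $\varepsilon$-geometric.

The function $B$ has $N$ zeros per period. Denote their imaginary parts by $y_j\in(0,\infty]$, where $y_j=\infty$ for the $N_0$ zeros at $\zeta=0$. For $Y>0$ put $a_Y(x)=e^{Y\omega}|B(x+iY)|$. Jensen's formula gives

$$
\int_0^L\log a_Y\,dx=2\pi\sum_j(Y-y_j)_+ .
$$

Since $\sigma$ has mean $\omega$, we also have $\langle a_Y^2\rangle=\sum_k\sigma_ke^{-2Y(k-\omega)}\le1+C_YV$. Hence

$$
\int_0^L(a_Y^2-1-2\log a_Y)\,dx+4\pi\sum_j(Y-y_j)_+\le C_Y\nu, \tag{3.15}
$$

and the integrand is nonnegative. Summing over all zeros $z$ in the upper half-plane,

$$
\psi'(x)=\frac{2\pi N_0}{L}+\sum_z\frac{2\operatorname{Im}z}{|x-z|^2},\qquad
\omega-\log a_1(x)=\frac{2\pi N_0}{L}+\sum_z\operatorname{artanh}\frac{2\operatorname{Im}z}{|x-z|^2+1}. \tag{3.16}
$$

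Fix a large $K$ and divide the period into $N$ equal cells. Call a cell good if it has distance at least $K$ from all zeros and $|\log a_1|\le1/K$ on it. By (3.15) with $Y=K+1$, at most $C_K\nu$ zeros per period have $y_j\le K$. By Cauchy's estimate, $a_1$ is Lipschitz with constant $e^\omega$. Thus (3.15) with $Y=1$ shows that all but $C_K\nu$ cells are good. On good cells, (3.16) gives $\psi'=\omega+O(1/K)$.

Let $U$ be the union of the other cells and the two cells preceding each of them. Each zero with $y_j\le K$, together with its periodic copies, contributes $2\pi$ to $\int_0^L\psi'$. By (3.16), the other zeros contribute at most $2(\omega-\log a_1)$ to $\psi'$. Since $-\log a\le C+(a^2-1-2\log a)$, (3.15) yields $\int_U\psi'\le C_K\nu$.

The phase $\psi$ increases by $2\pi$ between consecutive support points, so $U$ contains at most $C_K\nu$ of them. At every other support point, (3.2) shows that $Nw_j=1+O(1/K)$, and the next gap is $2\pi/\omega+O(1/K)$. Choosing $K$ large proves the claim.

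For a design with fewer points, apply this to the augmented design from part (a), with $a$ small. The new points have negligible weight, so they are among the exceptions. Removing them changes at most one further gap each. $\Box$

The next result shows that some convexity of $W$ is necessary.

**Theorem 3.3.** *Let $\omega=2\pi/\log\rho$ be sufficiently large, and suppose that, for some $a\in(0,1]$,*

$$
2W(\omega)-W(\omega-a)-W(\omega+a)\ge e^{-2.5\beta\omega}. \tag{3.17}
$$

*If $t/s=\rho^N$, then $\limsup_{N\to\infty}\operatorname{eff}(\xi_\rho)<1$.*

**Proof:** The periodic geometric design of frequency $k$ has loss

$$
\mathcal L(k)=\mathbb E\frac1{2\pi}\int_0^{2\pi}\ell(\Delta_k(\varphi))\,d\varphi=2W(k)+O(e^{-2.97\beta k}).
$$

On the two halves of $[0,L]$ place $\lfloor(\omega\pm a)L/(4\pi)\rfloor$ points at spacings $2\pi/(\omega\pm a)$, with weights proportional to the spacing. This design $\xi$ belongs to $\Xi_N$. The argument for (3.14) gives

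$$
\Psi(\xi)-\Psi(\xi_\rho)=\mathcal L(\omega)-\tfrac12\mathcal L(\omega-a)-\tfrac12\mathcal L(\omega+a)+O(1/N).
$$

By (3.17) the limit is positive. $\Box$

We call $\rho$ an *optimal ratio* if the conclusions of Theorems 3.1 and 3.2 hold for it, and a *suboptimal ratio* if the conclusion of Theorem 3.3 holds. By Lemma 2.1, conditions (2.3) and (2.4) alone guarantee optimal ratios arbitrarily close to one.

## 4. Bayesian $D$-, $c$- and $E$-optimal designs for inverse polynomials

We now verify the assumptions for the model (2.1). Arguments of the roots of $p$ are taken in $(0,2\pi)$. For the $D$-criterion, $Q(\Delta)$ is a positive multiple of $\operatorname{tr}\{(M_0^{-1}\Delta)^2\}$ and hence positive definite.

**Theorem 4.1.** *Consider the inverse polynomial model of any degree $n\ge2$ with a one-point prior for the shape. Take the $D$-criterion, or any criterion for which $Q$ is positive definite.*

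*Then (2.3) and (2.4) hold, with $\beta$ the smallest argument of a root of $p$. Hence there are optimal ratios arbitrarily close to one. If only one root, of any multiplicity, has argument $\beta$, then all ratios sufficiently close to one are optimal.*

**Proof:** Let $\zeta_j$ now denote the distinct roots of $p$. The function $I$ is meromorphic with period $2\pi i$, so the residue theorem gives

$$
(1-e^{-2\pi k})F(k)=\sum_jP_j(k)\,e^{ik\log\zeta_j}. \tag{4.1}
$$

Here $P_j$ is a matrix polynomial. Its leading coefficient is a nonzero multiple of $a_ja_j^T$, where $a_j=(1,\zeta_j,\dots,\zeta_j^n)^T$. This proves (2.3). The matrices $a_ja_j^T$ are linearly independent, so the dominant terms cannot cancel and $|F(k)|\ge ce^{-\beta k}$ for large $k$.

For (2.4) it remains to show that $F(k)\ne0$ for $k\ne0$. For a polynomial $h$ put

$$
\mathcal R(h)=\sum_j\operatorname*{Res}_{u=\zeta_j}\frac{u^{1+ik}h(u)}{p(u)^4}.
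$$

If $F(k)=0$, then $\mathcal R$ vanishes on all polynomials of degree at most $2n$. The derivative of $u^{m+2+ik}p^{-3}$ has no residues, so for every $m\ge0$, $\mathcal R$ also vanishes on

$$
u^m\{(m+2+ik)p-3up'\}.
$$

Since $k\ne0$, this polynomial has degree exactly $m+n$. By induction $\mathcal R=0$. But $\mathcal R(p^4/(u-\zeta_1))=\zeta_1^{1+ik}\ne0$, a contradiction.

If only one root has argument $\beta$, then by (4.1) $e^{2\beta k}W(k)$ is a nonzero polynomial plus a term which decays exponentially together with its derivatives. Hence $W''/W\to4\beta^2$, and Lemma 2.1(b) applies. $\Box$

For the inverse quadratic model we can say more. Note that $p$ has two distinct real roots exactly when $\gamma>2$, and that the position of the peak corresponds to $c=(1,0,-1)^T$.

**Theorem 4.2.** *Consider the inverse quadratic model.*

*(a) For the $D$-criterion, all ratios sufficiently close to one are optimal. This holds for every fixed $\gamma>-2$, and for every prior with compact support in $(-2,\infty)$ whose smallest support point is not $2$.*

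*(b) For every fixed $\gamma>-2$, each $c$-criterion with $c\neq0$ and the $E$-criterion have optimal ratios arbitrarily close to one. If $\gamma\le2$, all ratios sufficiently close to one are optimal.*

*(c) For every fixed $\gamma>2$ and $c=(1,0,-1)^T$, there are also suboptimal ratios arbitrarily close to one.*

**Proof:** We treat (b) in step (A), prove two inequalities in step (B), and deduce (a) and (c) in step (C).

Put $z(x)=(2\cosh x+\gamma)^{-1}$. The components of $f(e^x)$ span the same space as $z^2,z,z'$, and

$$
z'^2=z^2\big(1-(\gamma+2)z\big)\big(1-(\gamma-2)z\big). \tag{4.2}
$$

The integrals $Z_m=\int z^me^{ikx}dx$ are real, and the entries of $F(k)$ are linear combinations of $Z_2,Z_3,Z_4$. Computing $(z^2)''$ from (4.2) gives

$$
(k^2+4)Z_2-10\gamma Z_3+6(\gamma^2-4)Z_4=0 . \tag{4.3}
$$

**(A)** For the $c$-criterion put $a=M_0^{-1}c$. Then

$$
Q(\Delta)=\frac{(\Delta a)^*M_0^{-1}\Delta a}{c^Ta}-\frac{|a^T\Delta a|^2}{2(c^Ta)^2}, \tag{4.4}
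$$

which is a positive definite form in $\Delta a$ by the Cauchy–Schwarz inequality.

For the $E$-criterion, $M_0$ is a strictly totally positive moment matrix, so its eigenvalues $\lambda_1<\lambda_2<\lambda_3$ are simple and $\phi$ is smooth near it. With orthonormal eigenvectors $a=e_1,e_2,e_3$, second order perturbation gives

$$
Q(\Delta)=\frac{|a^T\Delta a|^2}{2\lambda_1^2}+\sum_{j=2}^3\frac{|e_j^T\Delta a|^2}{\lambda_1(\lambda_j-\lambda_1)}.
$$

This is again positive definite in $\Delta a$.

The function $I(x)a$ has a pole at each $\log\zeta_j$, with leading coefficient proportional to $a_j$. So the proof of Theorem 4.1 applies to $F(k)a$, once we know that $F(k)a\ne0$ for $k\ne0$.

Observe that $Z_3=0$ implies $Z_2Z_4\ne0$. For $\gamma\ne2$ this follows from (4.3) and $F(k)\ne0$. For $\gamma=2$ we have $Z_3=|\Gamma(3+ik)|^2/120\ne0$.

Suppose that $F(k)a=0$, and write $a^Tf=\alpha_1z^2+\alpha_2z+\alpha_3z'$ with real coefficients. Integration against $ze^{ikx}$ and $z^2e^{ikx}$ gives

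$$
\alpha_1Z_3+\alpha_2Z_2=\alpha_1Z_4+\alpha_2Z_3=\alpha_3Z_2=\alpha_3Z_3=0 .
$$

Hence $\alpha_3=0$. Integration against $z'e^{ikx}$ then gives $\alpha_1Z_3/3+\alpha_2Z_2/2=0$, so $\alpha_1Z_3=\alpha_2Z_2=0$. Whether or not $Z_3$ vanishes, these equations force $\alpha_1=\alpha_2=0$. This contradicts $a\ne0$ and proves (b).

**(B)** Let $\gamma=2\cosh\tau$ with $\tau>0$, and use the basis $(z^2,z,z')$. By parity, $M_0$ is block diagonal. With the $Z_m$ evaluated at $k=0$, put

$$
A_0=(M_0^{-1})_{11}=\frac{Z_2}{Z_2Z_4-Z_3^2},\qquad A_1=(\gamma^2-4)(M_0^{-1})_{33},\qquad R=\frac{A_0}{A_1}-1 .
$$

We claim that

$$
\frac{35}{8}\,\frac{\tau^2}{\sinh^2(\tau/2)}\ \le\ \tau^2R\ \le\ 30+5.25\,\tau . \tag{4.5}
$$

Let $x$ have density $z^2/Z_2$, and let $m_1,m_2$ be the first two moments of $1-(\gamma+2)z(x)$. Put $b=4/(\gamma-2)=\sinh^{-2}(\tau/2)$. By (4.2), this random variable has density proportional to

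$$
\frac{1-w}{\sqrt{w(b+w)}},\qquad 0<w<1, \tag{4.6}
$$

and $A_0/A_1=(bm_1+m_2)/(m_2-m_1^2)$. Therefore

$$
R=\frac{b+m_1}{m_2/m_1-m_1}. \tag{4.7}
$$

The function (4.6) is a Beta$(\frac12,2)$ density times a decreasing factor. After multiplication by $w$, it is a Beta$(1,2)$ density times an increasing factor, and also a Beta$(\frac32,2)$ density times a decreasing factor. Comparing means gives

$$
m_1\le\tfrac15,\qquad\tfrac13\le m_2/m_1\le\tfrac37 .
$$

Since $\int_0^1\{w(b+w)\}^{-1/2}dw=\tau$, the integral of (4.6) is at least $\tau-1$. Its integral against $w$ is at most $1/2$. Hence $m_1\le1/(2\tau-2)$ for $\tau>1$. Using this for $\tau\ge3.5$ and $m_1\le1/5$ otherwise, we get $\tau m_1\le0.7$. As $\tau^2b\le4$, (4.7) gives

$$
\tau^2R\le\tfrac{15}2(4+0.7\tau),
$$

which is the upper bound in (4.5).

For the lower bound, (4.3) with $k=0$ reads $b=(5b-2)m_1+6m_2$. With $m_2\le3m_1/7$ this gives $m_1\ge7b/(35b+4)$. Then, by (4.7),

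$$
R\ge\frac{b+m_1}{3/7-m_1}\ge\frac{b(35b+11)}{8b+12/7}\ge\frac{35}8\,b .
$$

**(C)** For $\gamma>2$, the poles of $I$ with imaginary part $\pi$ are $\pm\tau+i\pi$, and both have order four. The leading term of $F(k)$ in (4.1) is a nonzero multiple of

$$
k^3e^{-\pi k}\big(e^{ik\tau}a_+a_+^T+e^{-ik\tau}a_-a_-^T\big),\qquad a_\pm=(1,0,\pm2\sinh\tau)^T .
$$

In the present basis, the vector $c$ of part (c) is proportional to $(0,0,1)^T$. Inserting the leading term into $Q$, we find

$$
W(k)=Ck^6e^{-2\pi k}\big(1+\mu\cos2\tau k+O(1/k)\big),
$$

where

$$
\mu=\Big(\frac{A_0-A_1}{A_0+A_1}\Big)^2\ \text{ for the $D$-criterion},\qquad
\mu=-\frac{2A_0-A_1}{2A_0+A_1}\ \text{ in part (c)}.
$$

By (4.1) this expansion may be differentiated twice. The minimum over $k$ of $e^{2\pi k}\{e^{-2\pi k}(1+\mu\cos2\tau k)\}''$ is

$$
4\pi^2-4|\mu|(\pi^2+\tau^2). \tag{4.8}
$$

For the $D$-criterion, (4.8) is positive if and only if $\tau^2R^2<4\pi^2(1+R)$, that is,

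$$
\tau^2R<2\pi^2+2\pi\sqrt{\pi^2+\tau^2}.
$$

Since $3.4^2+5.25^2<4\pi^2$, the right side is at least $2\pi^2+3.4\pi+5.25\tau>30+5.25\tau$. So (4.5) gives $W''(k)\ge ck^6e^{-2\pi k}$ for large $k$, uniformly on compact sets of $\gamma>2$. With Lemma 2.1(b) and Theorem 4.1, this proves (a) for fixed $\gamma$ and for priors supported in $(2,\infty)$.

Now let the smallest support point be $\gamma_0<2$. Put $\beta(\gamma)=\arccos(-\gamma/2)$ and $\beta=\beta(\gamma_0)$, and choose $\gamma_1\in(\gamma_0,2)$. Shifting the contour of integration gives (2.3) uniformly in $\gamma$. It also shows that the shapes $\gamma>\gamma_1$ contribute $O(e^{-2\beta'k})$ to $W''$, for some $\beta'>\beta$. On $[\gamma_0,\gamma_1]$, (4.1) shows that $Q(F(k))$ and its second derivative are at least $ck^6e^{-2\beta(\gamma)k}$ for large $k$. Every neighbourhood of $\gamma_0$ has positive prior mass, and $W>0$ everywhere. Thus (2.4) and the hypothesis of Lemma 2.1(b) hold, which completes (a).

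In part (c), (4.8) is negative if and only if $\tau^2(1+2R)>2\pi^2$. By (4.5) and $\sinh x\le xe^{x^2/6}$,

$$
\tau^2(1+2R)\ge\tau^2+35e^{-\tau^2/12}\ge12+12\log\tfrac{35}{12}>2\pi^2 .
$$

Hence $W''(k)\le-ck^6e^{-2\pi k}$ on an unbounded sequence of intervals of fixed length. Theorem 3.3 applies at their midpoints. $\Box$

## 5. Further discussion

Section 3 does not require a rational model, and we give two examples with binary responses.

In Fisher's dilution assay, a sample of size $u$ is sterile with probability $e^{-u/\lambda}$. Here

$$
I(x)=\frac{e^{2x}}{\exp(e^x)-1},\qquad F(k)=\Gamma(2+ik)\,\zeta(2+ik),
$$

where $\zeta$ is the Riemann zeta function. Thus $W(k)$ is proportional to $k(1+k^2)|\zeta(2+ik)|^2/\sinh\pi k$, and (2.3) and (2.4) hold with $\beta=\pi/2$. On the line with real part $2$, the Dirichlet series of $\zeta'/\zeta$ and of its derivative are bounded by their absolute values at $2$, which are less than $0.57$ and $0.89$. Therefore

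$$
\frac{W''}{W}=\{(\log W)'\}^2+(\log W)''\ge(\pi-1.14)^2-1.78-o(1)>2
$$

for large $k$. So every dilution factor sufficiently close to one is an optimal ratio.

In the logistic model in log dose with slope $\gamma$, we may take

$$
I(x)=\frac{e^{\gamma x}}{(1+e^{\gamma x})^2}\begin{pmatrix}1&x\\x&x^2\end{pmatrix}.
$$

For $\gamma=1$, the entries of $F$ are multiples of $\pi k/\sinh\pi k$ and its first two derivatives. For the $D$-criterion, $W$ is then positive and equals $e^{-2\pi k}$ times a polynomial, up to exponentially smaller terms. A general slope replaces $k$ by $k/\gamma$. Hence Lemma 2.1(b) applies to every prior for $\gamma$ with compact support in $(0,\infty)$, with $\beta=\pi/\max\gamma$. Again all ratios sufficiently close to one are optimal.

The exceptional case in Theorem 4.2(c) includes shapes met in practice. The lactation curve discussed by Dette and Kiss (2009) has $\gamma\approx2.28$. For this shape and a long design space, all dense geometric designs are $D$-optimal in the sense of Theorem 3.2. For locating the peak, some of them are beaten by two progressions with different ratios placed end to end.

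The loss of a dense geometric design is about $2W(\omega)$, which is exponentially small in $\omega$, and so is the gain in Theorem 3.3. The main content of the results is therefore the form of the optimal design: equal ratios and equal replication emerge from optimizing over all doses and weights.

We have not computed the threshold $\omega_0$, and we do not know whether every ratio is $D$-optimal in the inverse quadratic model. The maximin criterion is not covered. Neither is the Michaelis–Menten model with unknown asymptote, whose information does not decay at large doses.
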